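\documentclass[reqno,12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
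\newcommand{\Oh}{\mathcal{O}}

\title[Almost sure convergence of the EKF on Stiefel manifolds]{On the Almost Sure Convergence of the Extended Kalman Filter on Stiefel Manifolds for a Constant State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit a theorem of Figueras, Persson and Viitasaari, which states that the extended Kalman filter on the Stiefel manifold of $n$ by $k$ matrices recovers a constant state. The statement fails on the real orthogonal groups. On all other Stiefel manifolds we prove that the variance estimate tends to zero and that the filtered mean converges almost surely. The limit is shown to be the true state when $k=1$ and, for each $k\geq2$, outside a compact set of dimensions and noise levels. For the remaining parameters the identification of the limit is left open.
\end{abstract}

\maketitle
\thispagestyle{empty}

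\tableofcontents

\section{Introduction}

In wireless communication, computer vision and directional statistics, a sensor often reports only the orthogonal factor of a matrix-valued state. The data are then noisy points on a Stiefel manifold $\St_{n,k}$, and the linear filter of K\'alm\'an \cite{kalman} does not apply. Figueras, Persson and Viitasaari \cite{FPVfilter} proposed an extended Kalman filter for such data, in which the estimate travels part of the way along the geodesic to each new measurement. The first question about it is consistency: if the state never moves, does the filter find it?

A positive answer is stated in \cite[Theorem 2.9]{FPV}. The argument there linearizes the logarithm at the true point $p$ and applies a central limit theorem. It is incomplete, because the remainders dropped in \cite[Lemma 3.2]{FPV} are never estimated, and there is no reason for them to be small before the filter is known to be near $p$. Moreover, the logarithm of a measurement is centred at $-p$ just as it is at $p$. Some further argument must therefore single out $p$.

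Recursive geodesic averages have been studied by Sturm \cite{sturm} in non-positive curvature, by Arnaudon, Dombry, Phan and Yang \cite{ADPY} for data in a small geodesic ball, and by Chakraborty and Vemuri \cite{CV} for data in such a ball of a Stiefel manifold. These results do not cover the present measurements, whose support is the whole manifold. We shall treat the filter as a stochastic gradient descent, as in Bonnabel \cite{bonnabel}, and use two known principles. The first, due to Tadi\'c \cite{tadic}, is that the {\L}ojasiewicz inequality forces convergence to a single point. The second is that noise prevents convergence to a saddle, see \cite{pemantle,BD,benaim} and, on manifolds, \cite{HKKM}. We include short proofs of both. For the second we compare two trajectories, an idea used with a common noise by Jin et al.\ \cite{jin}. Our trajectories are independent, and the classical cone criterion for instability then yields a supermartingale directly.

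This article falls short of proving \cite[Theorem 2.9]{FPV} at full strength. For real square matrices no proof exists, since the statement is false. In every other case we prove the assertion on the variance and the almost sure convergence of the mean, for every prior. That the limit is $p$ is proved for all noise levels if $k=1$ or if $n$ is large compared to $k$, and for small and for large noise whatever $n$ is. For each $k\geq2$ this leaves finitely many $n$ and a compact interval of noise levels undecided. The probabilistic part uses no central limit theorem and no stable manifold, and the variance is handled by one identity. The whole is nevertheless longer than the argument in \cite{FPV}, since it contains the global step that is missing there.

The article has two further sections. Section \ref{sec:EKF} describes the filter and contains the counterexample and the results. All proofs are collected in Section \ref{sec:proofs}.

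\section{The extended Kalman filter on Stiefel manifolds}
\label{sec:EKF}

\subsection{Background}

Let $\K$ be $\R$ or $\mathbb{C}$. For matrices over $\K$ we write $\langle X,Y\rangle=\re\tr X^*Y$, $|X|^2=\langle X,X\rangle$ and $S_X=(X^*X)^{1/2}$. We call $X$ skew if $X^*=-X$. The Stiefel manifold and the projection of a matrix of full rank onto it are
\[
M=\St_{n,k}(\K)=\{x\in\K^{n\times k}:x^*x=I_k\},\qquad \pr(X)=XS_X^{-1},
\]
and $\pr(X)$ is the point of $M$ nearest to $X$. Except in Example \ref{ex:On} we assume that $M$ is connected, which means that $\K=\mathbb{C}$ or $k<n$. The group $G=SO(n)$ (resp.\ $U(n)$) then acts transitively.

A tangent vector at $x$ has the form $v=xA+B$ with $A$ skew and $x^*B=0$. The canonical metric $g_c$ is given by $\|v\|^2=\frac12|A|^2+|B|^2$. Complex conjugation, and multiplication on either side by an orthogonal (resp.\ unitary) matrix, are isometries which commute with $\pr$. We put
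\[
f(x,z)=\tfrac12\dist^2(x,z).
\]
The map $\phi\mapsto\phi x$ is a Riemannian submersion from $G$, with the bi-invariant metric $\frac12\langle\cdot,\cdot\rangle$, onto $M$. We shall use the following standard facts, see \cite{EAS,CE}.

\begin{enumerate}
\item[(G1)] The geodesics are $\exp_x(tv)=e^{t\Omega}x$, where $\Omega=xAx^*+Bx^*-xB^*$. In particular, with $\sinc t=\sin(t)/t$,
\begin{equation}
\exp_x(B)=x\cos S_B+B\sinc S_B .
\label{eq:horizontal}
\end{equation}
If the geodesic minimizes on $[0,1]$, then so does its lift $e^{t\Omega}$. The eigenvalues $i\theta$ of $\Omega$ then satisfy $|\theta|\leq\pi$, strictly if the endpoint is not a cut point. In \eqref{eq:horizontal} this reads $S_B\leq\pi I_k$.

\item[(G2)] The cut locus of $x$ has measure zero. For $z$ outside it, $\log_xz$ is the initial velocity of the unique minimizing geodesic from $x$ to $z$, the function $f$ is smooth near $(x,z)$, and $\grad_xf=-\log_xz$.

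\item[(G3)] If $\Lambda$ is skew and $|\Lambda|^2\leq2$, then $t\mapsto f(e^{t\Lambda}x,z)-t^2/2$ is concave. Indeed, $G$ has non-negative curvature, so this holds on $G$ by Toponogov's theorem, and it survives the minimum over the fibre above $z$.
\end{enumerate}

\subsection{The filtering problem}

Let $\mu_0\in M$ and $\sigma_0,\xi>0$. The state $X_0$ has the law $N(\mu_0,\sigma_0^2I)$ and is constant in time. One observes
\[
Z_m=\pr(p+\xi\Gamma_m),\qquad p=\pr(X_0),
\]
where the $\Gamma_m$ are standard Gaussian matrices, independent of each other and of $X_0$. Here standard means that the real coordinates are independent with law $N(0,1)$; the other complex convention changes only constants.

For a constant state, \cite[Algorithm 1]{FPV} reduces to Algorithm \ref{alg:EKF}. It involves the function $\hat\eta(s)=s\mathcal{M}/(\mathcal{M}+s)$, where $\mathcal{M}$ is the maximal scalar variance of $M$. We only use that $0<\mathcal{M}<\infty$. By (G2), every step is almost surely well defined.

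\begin{algorithm}[ht]
\caption{Step $m\geq1$ of the filter, started from $\mu_0^K=\mu_0$ and $s_0=\sigma_0^2$.}
\label{alg:EKF}
\begin{algorithmic}[1]
\State $K_m=s_{m-1}/(s_{m-1}+\xi^2)$
\State $\mu_m^K=\exp_{\mu_{m-1}^K}\big(K_m\log_{\mu_{m-1}^K}Z_m\big)$
\State $P_m^K=(1-K_m)\,\hat\eta(s_{m-1})$
\State $s_m=\hat\eta^{-1}(P_m^K)$
\end{algorithmic}
\end{algorithm}

The assertion of \cite[Theorem 2.9]{FPV} is that $P_m^K\to0$ and that $\dist(\mu_m^K,X_0)\to0$ in probability. Since $X_0\notin M$ almost surely, the target has to be read as $p$. Connectedness is not assumed there, but it is needed.

\begin{example}[Failure on $O(n)$]
\label{ex:On}
Let $\K=\R$ and $k=n$. With positive probability $\det p=-\det\mu_0$. The logarithm between the two components of $O(n)$ is undefined, but whatever gains and tangent vectors are used in step 2, the estimate stays in the component of $\mu_0$. On this event $p^*\mu_m^K$ has the eigenvalue $-1$, and so $|\mu_m^K-p|\geq2$ for all $m$.
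\end{example}

On a connected manifold the possible limits are described by the following notion.

\begin{definition}
Given $p$, let $Z=\pr(p+\xi\Gamma)$ with $\Gamma$ standard Gaussian. The \textit{Fr\'echet function} is $F(x)=\E f(x,Z)$. A point $x$ is a \textit{stable point} of $F$ if $\grad F(x)=0$ and $\Hess F(x)\geq0$.
\end{definition}

\begin{prop}
\label{prop:stable}
There are constants $n_0$ and $0<\xi_0<\xi_1$, depending only on $k$, such that $p$ is the only stable point of $F$ in each of the following cases:
\begin{enumerate}[\upshape(i)]
\item $k=1$, with $n$ and $\xi$ arbitrary;
\item $n\geq n_0$, with $\xi$ arbitrary;
\item $\xi\notin[\xi_0,\xi_1]$, with $n$ arbitrary.
\end{enumerate}
\end{prop}

We can now formulate the main result.

\begin{theorem}
\label{thm:main}
Let $\St_{n,k}(\K)$ be connected, and let $\mu_0$, $\sigma_0$ and $\xi$ be arbitrary. Then
\[
P_m^K\leq\xi^2/m,
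\]
and almost surely $\mu_m^K$ converges to a stable point of $F$. In particular, in each case of Proposition \ref{prop:stable},
\[
\dist\big(\mu_m^K,\pr(X_0)\big)\to0
\]
almost surely, and hence in probability.
\end{theorem}

\begin{remark}
We know of no connected Stiefel manifold on which $F$ has a second stable point. However, $n_0$, $\xi_0$ and $\xi_1$ come from a compactness argument, so we cannot say whether the parameters simulated in \cite[Section 4]{FPV} are covered by Proposition \ref{prop:stable}.
\end{remark}

\section{Proofs}
\label{sec:proofs}

We condition on $X_0$ throughout, so that the $Z_m$ are independent copies of $Z$. After an isometry we may take $p=I_{n,k}$. The letter $C$ denotes constants which may change from line to line.

\begin{lemma}
\label{lem:basic}
The function $F$ is real analytic, $\grad F(x)=-\E\log_xZ$, and $\grad F(\pm p)=0$. The covariance of $\log_xZ$ is positive definite, uniformly in $x$.
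\end{lemma}

\begin{proof}
For $\phi\in G$ we have $F(\phi p)=\E f(p,\pr(\phi^*p+\xi\Gamma))$. This is the convolution of a bounded function with a Gaussian, evaluated at $\phi^*p$, so $F$ is analytic. The formula for the gradient follows from (G2) by dominated convergence.

Consider the maps
\begin{equation}
Y\mapsto\overline Y,\qquad Y\mapsto\diag(\phi,\pm I_{n-k})\,Y\phi^*,\quad \phi\in O(k)\ (\text{resp. }U(k)).
\label{eq:symmetries}
\end{equation}
Their common fixed points are the real multiples of $p$, and they preserve $F$. Thus $\grad F(\pm p)$ is a real multiple of $p$. Being tangent at $\pm p$, it vanishes.

Finally, the density of $p+\xi\Gamma$ is bounded below on the unit ball, so the law of $Z$ dominates a positive multiple of the uniform law. Under the uniform law the covariance is positive definite, and by homogeneity its eigenvalues do not depend on $x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}(i)}

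Let $k=1$ and let $x$ be a critical point. In this subsection we choose coordinates in which $x$, rather than $p$, is the first basis vector. Write
\[
Z=x\zeta+Z',\qquad p=x\alpha+p',\qquad \log_xZ=iax+B,
\]
where $Z'$, $p'$ and $B$ have first coordinate zero, $a$ is real, and $a=0$ if $\K=\R$. By invariance under the isometries fixing $x$, the number $a$ depends only on $\zeta$. Polar coordinates show that $Z$ has a density proportional to
\[
\int_0^\infty t^{\dim M}\exp\Big(\frac{2t\langle p,z\rangle-t^2}{2\xi^2}\Big)\,dt,
\]
which is strictly increasing in $\langle p,z\rangle$.

Suppose that $n\geq2$. By (G1), $Z'=B\int_0^1x^*e^{t\Omega}x\,dt$. The real part of this integral is an average of numbers $\sinc\theta$ with $|\theta|<\pi$. Hence $B=c(\zeta)Z'$ with $\re c(\zeta)>0$. If $p'\neq0$, then by the form of the density $\E[Z'\mid\zeta]$ is a positive multiple of $p'$, which contradicts $\E B=0$. Therefore $p=x\alpha$, and this is trivially true for $n=1$ too.

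Let $\K=\mathbb{C}$. Conjugation gives $a(\overline\zeta)=-a(\zeta)$, so $a=0$ whenever $\zeta$ is real. Apply this to the points $\exp_x(t\log_xZ)$ with $0<t\leq1$. If $a\neq0$, the imaginary part of their first coordinate never vanishes, and its derivative at $t=0$ is $a$. Thus $a\im\zeta>0$ whenever $a\neq0$. Since $\langle p,Z\rangle=\re\alpha\re\zeta+\im\alpha\im\zeta$, pairing $\zeta$ with $\overline\zeta$ shows that $\E a$ has the sign of $\im\alpha$. As $\E a=0$, we conclude that $x=\pm p$ over both fields.

It remains to exclude $x=-p$. For skew $\Lambda$ we have
\[
\frac{d}{dt}F(e^{t\Lambda}x)=-\E\,g_c\big(\log_x\pr(e^{-t\Lambda}p+\xi\Gamma),\Lambda x\big).
\]
Differentiating the Gaussian density and using $-\Lambda p=\Lambda x$, we get
\[
\frac{d^2}{dt^2}\Big|_{t=0}F(e^{t\Lambda}x)=-\xi^{-2}\,\E\big[\,|p+\xi\Gamma|\,g_c(\log_xZ,\Lambda x)\,\langle Z,\Lambda x\rangle\big].
\]
In the real case take $\Lambda x\neq0$; the last two factors then have the product $c(\zeta)\langle Z,\Lambda x\rangle^2$. In the complex case take $\Lambda=iI_n$; their product is then $\frac12a\im\zeta$. In both cases the second derivative is negative. \qed

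\subsection{Proof of Proposition \ref{prop:stable}(ii) and (iii)}

Fix $k$ and $\K$ and suppose that no such constants exist. Then there is a sequence of pairs $(n,\xi)$, each having a stable point $x\neq p$, of one of three types:
\begin{enumerate}[(a)]
\item $n$ is fixed and $\xi\to\infty$;
\item $n$ is fixed and $\xi\to0$;
\item $n\to\infty$.
\end{enumerate}
We omit the index of the sequence, pass to subsequences freely, and mark limits by the subscript $\infty$. The plan is to show that $x\to p$, and that $p$ is a non-degenerate critical point of a limit of the functions $F$.

We first put the three types in a common form. Let $W$ be a subspace, $\Pi_W$ the orthogonal projection onto it, and $W^k$ the space of matrices with $k$ columns in $W$. Let $M_W\subset W^k$ be the Stiefel manifold of $W$, and let $G_W$ be its group, acting trivially on $W^\perp$. We shall arrange that $p,x\in M_W$ and that on $M_W$
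\begin{equation}
F=\E f(\cdot,Z),\qquad Z=\pr(rp+\varepsilon\Gamma+T),
\label{eq:normalform}
\end{equation}
where $\Gamma$ is now standard Gaussian in $W^k$, and $T$ is independent of $\Gamma$ with columns in $W^\perp$. For (a) and (b) take $W=\K^n$ and $T=0$, with $(r,\varepsilon)=(1/\xi,1)$ and $(r,\varepsilon)=(1,\xi)$ respectively.

For (c) take $W=\K^{2k}$. An isometry fixing $p$ moves $x$ into $M_W$. Let $\Gamma'$ consist of the last $n-2k$ rows of the original Gaussian matrix, and let $q$ be a fixed orthonormal $k$-frame in $\K^{3k}\cap W^\perp$. An isometry fixing $W$ turns $\Gamma'$ into $qS_{\Gamma'}$. Since $\pr$ ignores positive factors, \eqref{eq:normalform} holds with
\[
d=(n-2k)\dim_\R\K,\quad r=(1+d\xi^2)^{-1/2},\quad \varepsilon=r\xi,\quad T=\varepsilon qS_{\Gamma'}.
\]
Here $f$ may be computed in the fixed manifold $\St_{3k,k}$. Indeed, by (G1) a geodesic spans at most $2k$ dimensions, so it can be rotated into $\K^{3k}$ without moving its endpoints. Note also that a uniformly random isometry of $\K^{3k}\cap W^\perp$ gives $T$ a density and fixes $M_W$ pointwise. Hence, for $P\in W^k$, the point $\pr(P+\varepsilon\Gamma+T)$ is almost surely outside the cut locus of any given point of $M_W$.

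Put $s=\varepsilon\sqrt d$ for (c), so that $r^2+s^2=1$, and read $sq=0$ for (b). For both types $z=rp+sq$ is a point of the manifold, $\varepsilon\to0$, and
\begin{equation}
\text{every moment of }\ \varepsilon^{-1}|\varepsilon\Gamma+T-sq|\ \text{ stays bounded.}
\label{eq:moments}
\end{equation}
For (c) this follows from $|S_{\Gamma'}-\sqrt d\,I_k|\leq d^{-1/2}|\Gamma'^*\Gamma'-dI_k|$, where the right-hand side is the norm of a normalized sum of independent centred terms. Since $|\pr(Y)-z|\leq2|Y-z|$, we also have $\E\dist(Z,z)\leq C\varepsilon$.

We need three lemmas. The first describes $f$ near $(p,z_\infty)$.

\begin{lemma}
\label{lem:smooth}
For types \textup{(b)} and \textup{(c)}, $z_\infty$ is not a cut point of $p$. If $r_\infty>0$, then $p$ is a non-degenerate critical point of the restriction of $f(\cdot,z_\infty)$ to $M_W$.
\end{lemma}

\begin{proof}
This is clear if $z_\infty=p$. Otherwise $z_\infty=p\cos\theta+q\sin\theta=\exp_p(\theta q)$ with $0<\theta\leq\pi/2$. All principal angles between the spans of $p$ and $z_\infty$ equal $\theta$, so their distance in the Grassmannian is $\sqrt k\,\theta=\|\theta q\|$. A geodesic with velocity $pA+B$ moves the span at speed $|B|$. A minimizing geodesic to $z_\infty$ must therefore have $A=0$, and then \eqref{eq:horizontal} gives $S_B=\theta I_k$ and $B=\theta q$. So it is unique.

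Let $\dot z$ be the derivative of $\exp_p$ at $\theta q$ in the direction $\dot v=p\dot A+\dot B$. If $\dot A=0$, then \eqref{eq:horizontal} gives
\[
\dot z=\sinc(\theta)\big(\dot B-\tfrac12pH\big)+c\,qH,\qquad H=\theta(q^*\dot B+\dot B^*q),
\]
for a real number $c$. As $H$ is Hermitian,
\begin{equation}
\dot A=0\ \text{ and }\ p^*\dot z\text{ skew}\quad\Longrightarrow\quad \dot z=\sinc(\theta)\,\dot v.
\label{eq:implication}
\end{equation}
For general $\dot v$, Duhamel's formula for the derivative of $e^\Omega$ shows that the skew part of $p^*\dot z$ is $\dot A\int_0^1\cos(t\theta)\cos((1-t)\theta)\,dt$, a positive multiple of $\dot A$. Thus $\dot z=0$ implies $\dot A=0$, and then $\dot v=0$. Hence $z_\infty$ is not conjugate to $p$ either, and it is not a cut point.

The gradient of the restriction at $\phi p$, where $\phi\in G_W$, is $-\phi\,\Pi_W\log_p(\phi^*z_\infty)$. It vanishes at $p$. The Hessian sends $w\in T_pM_W$ to $\Pi_W\dot v$, where $\dot v$ corresponds to $\dot z=r_\infty w$. If $\Pi_W\dot v=0$, then \eqref{eq:implication} applies, and projecting it to $W$ gives $r_\infty w=0$.
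\end{proof}

The next lemma is the main step. At a critical point the logarithm vanishes on average. At a stable point, its component along $M_W$ is small even without cancellation.

\begin{lemma}
\label{lem:nocancel}
For types \textup{(b)} and \textup{(c)}, $\E|\Pi_W\log_xZ|\to0$.
\end{lemma}

\begin{proof}
Fix a skew map $\Lambda$ of $W$ with $|\Lambda|^2\leq2$. Put $\psi(t)=F(e^{t\Lambda}x)$ and, for $P\in W^k$,
\[
D(P)=1-\frac{d^2}{dt^2}\Big|_{t=0}\E f\big(e^{t\Lambda}x,\pr(P+\varepsilon\Gamma+T)\big).
\]
The rotation can be moved from $x$ to $P$, so the derivative exists and $\psi''(t)=1-D(re^{-t\Lambda}p)$. Stability gives $\psi'(0)=0$ and $D(rp)\leq1$.

Let $\rho$ be the density of $\varepsilon\Gamma$. By (G2), the first $t$-derivative of the expectation is the convolution of a bounded function with $\rho$, evaluated at $e^{-t\Lambda}P$. Hence $D\leq C/\varepsilon$ on bounded sets. By (G3), applied to second differences, $D$ is a pointwise limit of convolutions of non-negative functions with $\rho$. Since $\rho(Y-V)^2=e^{|V|^2/\varepsilon^2}\rho(Y)\rho(Y-2V)$, the Cauchy--Schwarz inequality gives
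\[
D(rp+V)^2\leq e^{|V|^2/\varepsilon^2}D(rp)\,D(rp+2V).
\]
Fix $R>0$. It follows that $\psi''(t)\geq-C_R\,\varepsilon^{-1/2}$ for $|t|\leq R\varepsilon$, and therefore
\begin{equation}
\psi(0)-\psi(\pm R\varepsilon)\leq C_R\,\varepsilon^{3/2}.
\label{eq:flat}
\end{equation}

On the other hand, (G3) gives
\[
t\,g_c(\log_xZ,\Lambda x)\leq f(x,Z)-f(e^{t\Lambda}x,Z)+t^2/2,
\]
and $|f(\cdot,Z)-F|\leq C\dist(Z,z)+C\varepsilon$ uniformly on $M_W$. Take $t=\pm R\varepsilon$, with the sign that makes the left-hand side non-negative. Taking expectations and using \eqref{eq:flat}, we obtain
\[
\E|g_c(\log_xZ,\Lambda x)|\leq C/R+C_R\,\varepsilon^{1/2}.
\]
Let $\varepsilon\to0$ and then $R\to\infty$. The lemma follows, since the vectors $\Lambda x_\infty$ span $T_{x_\infty}M_W$.
\end{proof}

\begin{lemma}
\label{lem:limit}
For types \textup{(b)} and \textup{(c)}, if $r_\infty>0$, then $x_\infty=p$.
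\end{lemma}

\begin{proof}
Let $\mathcal{V}$ be the compact set of initial velocities $v$ of minimizing geodesics from $x_\infty$ to $z_\infty$ which satisfy $\Pi_Wv=0$. Limits of minimizing geodesics are minimizing. So by Lemma \ref{lem:nocancel}, $\mathcal{V}$ is non-empty and $\log_xZ$ approaches $\mathcal{V}$ in probability. For (b) necessarily $v=0$, and we are done.

For (c), Equation \eqref{eq:horizontal} gives $r_\infty p=x_\infty\cos S_v$ for every $v\in\mathcal{V}$. Thus $p=x_\infty J$, where $J=r_\infty^{-1}\cos S_v$ is Hermitian and $J^2=I_k$. Suppose that $x_\infty\neq p$, and choose a unit vector $e$ with $Je=-e$. Then $S_ve=\theta e$ for every $v\in\mathcal{V}$, where $\theta=\arccos(-r_\infty)>\pi/2$. Choose also a unit vector $w\in W$ with $x_\infty^*w=0$.

Along $\gamma(t)=\exp_{x_\infty}(tv)$, the vector $c(t)=\gamma(t)e$ follows a great circle at speed $\theta$. The vectors $\gamma(t)e'$ with $e^*e'=0$ stay orthogonal to this circle and to $w$. Deform $\gamma$ into $e^{\tau\Lambda(t)}\gamma(t)$, where
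\[
\Lambda(t)=\chi(t)\big(w\,c(t)^*-c(t)\,w^*\big),\qquad \chi(t)=\cos(\pi t/2).
\]
Only $c$ moves, and it becomes $c\cos(\tau\chi)+w\sin(\tau\chi)$. Up to a constant, the energy of the deformed curve is $\frac12\int_0^1(\theta^2\cos^2(\tau\chi)+\tau^2\chi'^2)\,dt$. Its second derivative at $\tau=0$ is
\[
\tfrac12(\pi^2/4-\theta^2)=:-2\delta<0.
\]

By continuity, the same rotations give a second derivative below $-\delta$ for every geodesic close to $\gamma$. The energy of a curve is at least the value of $f$ at its endpoints, with equality for a minimizing geodesic. Moreover $\Lambda(1)=0$, while $\Lambda(0)$ acts on $W$ and does not depend on $v$. Hence, with probability tending to one,
\[
\frac{d^2}{d\tau^2}\Big|_{\tau=0}f(e^{\tau\Lambda(0)}x,Z)\leq-\delta.
\]
By (G3) the second difference quotients never exceed $1$. Fatou's lemma now shows that $\tau\mapsto F(e^{\tau\Lambda(0)}x)$ eventually has a negative second derivative at $0$, contrary to stability.
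\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}\textup{(ii)} and \textup{(iii)}]
By \eqref{eq:normalform}, for $\phi\in G_W$,
\[
F(\phi p)=u(r\phi^*p),\qquad u(P):=\E f\big(p,\pr(P+\varepsilon\Gamma+T)\big).
\]
For (a) the smooth function $u=u_\infty$ does not vary along the sequence. For (b) and (c), we claim that $u$ converges in $C^2$ near $r_\infty p$ to $u_\infty(P)=f(p,\pr(P+s_\infty q))$. By Lemma \ref{lem:smooth}, $f(p,\pr(\cdot))$ is the sum of a smooth function of compact support and a bounded function vanishing near $z_\infty$. For the first term the convergence is clear. For the second, let the derivatives fall on the Gaussian density. This costs a factor $\varepsilon^{-2}$, while by \eqref{eq:moments} the probability of reaching its support decays faster than every power of $\varepsilon$. This proves the claim.

Suppose that $r_\infty>0$. Then $F\to f(\cdot,z_\infty)$ in $C^2$ near $p$ in $M_W$. The points $x$ and $p$ are distinct critical points of $F$, and $x\to p$ by Lemma \ref{lem:limit}. The limiting Hessian at $p$ is therefore singular, which contradicts Lemma \ref{lem:smooth}.

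Suppose now that $r_\infty=0$. We claim that $\nabla u_\infty(0)=-\beta p$ with $\beta>0$. For (c) this gradient is $-\log_qp=-\frac\pi2p$. For (a) it is $\E[f(p,\pr\Gamma)\,\Gamma]$, which is fixed by the maps \eqref{eq:symmetries} and so equals $-\beta p$ with $\beta$ real. The matrix $\pr\Gamma$ is uniform and independent of $S_\Gamma$, and $\E S_\Gamma$ is a positive multiple of $I_k$. So $-\beta$ has the sign of $\int_Mf(p,\cdot)\,h$, where $h=\langle p,\cdot\rangle$. For an orthonormal basis $(\Lambda_j)$ of the Lie algebra of $G$ we have $\sum_j\Lambda_j^2=-\lambda I_n$ with $\lambda>0$, and hence $\Delta h=-\lambda h$. Let $\Omega_y$ correspond to $\log_py$ in (G1). Green's formula gives
\[
\lambda\int_Mf(p,y)h(y)\,dy=\int_M\langle p,\Omega_ye^{\Omega_y}p\rangle\,dy<0,
\]
because the integrand is a weighted sum of numbers $-\theta\sin\theta$ with $|\theta|<\pi$, not all zero. This proves the claim.

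Consequently $(F-u(0))/r\to-\beta h$ in $C^2(M_W)$, and $x_\infty$ is a stable point of $-h$. Being critical means that $p=x_\infty J$ with $J$ Hermitian, and then $J^2=I_k$. Suppose that $Je=-e$ for a unit vector $e$. Rotate $x_\infty e$ by an angle $t$ towards a unit vector of $W$ orthogonal to $x_\infty$ if $\K=\R$, or towards $ix_\infty e$ if $\K=\mathbb{C}$. Along this curve $-h$ equals $\cos t$ plus a constant, contrary to stability. Hence $x_\infty=p$. As before, the limiting Hessian at $p$ must be singular. This is impossible, since $-h(y)=\frac12|y-p|^2-k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the variance. Since $1/\hat\eta(s)=1/s+1/\mathcal{M}$, steps 1, 3 and 4 of Algorithm \ref{alg:EKF} amount to the identity
\[
\frac{\xi^2}{s_m}=\frac{\xi^2}{s_{m-1}}+1+\frac{s_{m-1}}{\mathcal{M}}.
\]
So $s_m$ decreases and $m\leq\xi^2/s_m\leq Cm$ for $m\geq1$. Writing $\kappa_m=K_{m+1}$, we get
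\begin{equation}
P_m^K\leq s_m\leq\frac{\xi^2}{m},\qquad \frac1{Cm}\leq\kappa_m\leq\frac1m.
\label{eq:gains}
\end{equation}

Put $x_m=\mu_m^K$, $y_m=\log_{x_m}Z_{m+1}$ and $b=-\grad F$, and let $\E_m$ denote expectation given $Z_1,\dots,Z_m$. The vectors $y_m$ are bounded and, by Lemma \ref{lem:basic},
\[
x_{m+1}=\exp_{x_m}(\kappa_my_m),\qquad \E_my_m=b(x_m)=:b_m.
\]

\begin{lemma}
\label{lem:converge}
Almost surely $x_m$ converges to a critical point of $F$.
\end{lemma}

\begin{proof}
Let $(\zeta_m)$ be bounded martingale differences. Then $\sum m^{1/3}\kappa_m\zeta_m$ is bounded in $L^2$ and converges almost surely. Summation by parts gives $\sum_{j\geq m}\kappa_j\zeta_j=\Oh(m^{-1/3})$. We apply this to the martingale terms in the Taylor expansions
\begin{align}
x_{m+1}-x_m&=\kappa_mb_m+\kappa_m(y_m-b_m)+\Oh(m^{-2}),\label{eq:step}\\
F(x_m)-F(x_{m+1})&=\kappa_m\|b_m\|^2+\kappa_mg_c(b_m,y_m-b_m)+\Oh(m^{-2}),\notag
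\end{align}
and argue pathwise from now on. As $F$ is bounded, the second line shows that $\sum\kappa_m\|b_m\|^2$ is finite, that $F(x_m)$ has a limit $\ell$, and that
\[
R_m:=\sum_{j\geq m}\kappa_j\|b_j\|^2=F(x_m)-\ell+\Oh(m^{-1/3}).
\]

The {\L}ojasiewicz inequality \cite{loj} states that near any point $x$ an analytic function satisfies $|F-F(x)|^\vartheta\leq C\|\grad F\|$ for some $\vartheta\in(0,1)$. Cover the compact set $\{F=\ell\}$ by finitely many such neighbourhoods and take the largest exponent. For large $m$ we obtain $R_m^\vartheta\leq C(\|b_m\|+m^{-\vartheta/3})$. Thus either $\|b_m\|\leq m^{-\vartheta/3}$, or else
\[
\kappa_m\|b_m\|\leq2C\,\frac{R_m-R_{m+1}}{R_m^\vartheta}\leq2C\int_{R_{m+1}}^{R_m}t^{-\vartheta}\,dt.
\]
Hence $\sum\kappa_m\|b_m\|<\infty$, and $x_m$ converges by \eqref{eq:step}. The limit is critical because $\sum\kappa_m=\infty$.
\end{proof}

\begin{lemma}
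\label{lem:avoid}
Every critical point which is not stable has a neighbourhood $U$ such that, almost surely, $x_m\notin U$ for infinitely many $m$.
\end{lemma}

\begin{proof}
We use normal coordinates at the point, in which $x_{m+1}=x_m+\kappa_my_m+\Oh(\kappa_m^2)$. The derivative $H$ of $b$ at the origin is symmetric and has a positive eigenvalue. Let $\Pi$ project onto the sum of its positive eigenspaces, and let $\alpha>0$ be smaller than all its positive eigenvalues. For $a>0$ put
\[
L=\Pi-a(I-\Pi),\qquad Q(\delta)=\delta\cdot L\delta.
\]
The matrix $L(H-\alpha I)$ is positive definite.

Start two independent copies $x_m,x_m'$ of the filter at time $N$ from the same point of a small ball $U$ around the origin. Put $\delta_m=x_m-x_m'$. The following estimates apply until one of the copies leaves $U$. By the covariance bound in Lemma \ref{lem:basic} we can choose $a$, then $c>0$, and then $U$, so small that
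\[
\E_mQ(y_m-y_m')\geq3c,\qquad L\delta_m\cdot\big(b(x_m)-b(x_m'))\geq\alpha Q(\delta_m)+c|\delta_m|^2.
\]
Put $D_m=Q(\delta_{m+1})-(1+2\alpha\kappa_m)Q(\delta_m)$ and $v_m=\kappa_m|\delta_m|^2+\kappa_m^2$. Expanding $Q$ gives, for small $U$ and large $N$,
\begin{gather*}
\E_mD_m\geq2c\kappa_m|\delta_m|^2+3c\kappa_m^2-C\kappa_m^2(|\delta_m|+\kappa_m)\geq2cv_m,\\
|D_m|\leq C\kappa_m(|\delta_m|+\kappa_m),\qquad D_m^2\leq C\kappa_mv_m.
\end{gather*}
Let $w_m=\beta N\prod_{j=N}^{m-1}(1+2\alpha\kappa_j)^{-1}$, so that $w_{m+1}\kappa_m\leq\beta$. Choose $\beta>0$ small, independently of $N$. The inequality $e^{-t}\leq1-t+t^2$ for $|t|\leq1$ then yields
\[
\E_me^{-w_{m+1}D_m}\leq1-(2c-C\beta)w_{m+1}v_m\leq e^{-cw_{m+1}\kappa_m^2}.
\]
Since $w_{m+1}D_m$ is the increment of $w_mQ(\delta_m)$, the process
\[
\exp\Big(-w_mQ(\delta_m)+c\sum_{j=N}^{m-1}w_{j+1}\kappa_j^2\Big),
\]
stopped when a copy leaves $U$, is a positive supermartingale starting from $1$.

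If both copies stay in $U$ forever, then $w_mQ(\delta_m)\to0$, because $\sum\kappa_m=\infty$. For $N\leq j<2N$ we have $w_{j+1}\geq\beta Ne^{-2\alpha}$. By \eqref{eq:gains}, the second term in the exponent is therefore eventually at least a constant $2c'>0$ independent of $N$. By Fatou's lemma both copies stay with probability at most $e^{-2c'}$. By independence, one copy stays with probability at most $e^{-c'}$, whatever its starting point.

Now let $E$ be the event that the original filter lies in $U$ from a given time on. We have shown that $\E_N\mathbf{1}_E\leq e^{-c'}<1$ for all large $N$. By L\'evy's zero--one law $\E_N\mathbf{1}_E\to\mathbf{1}_E$ almost surely, so $\mathbb{P}(E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $P_m^K$ is contained in \eqref{eq:gains}. By Lemma \ref{lem:converge}, $\mu_m^K$ converges almost surely to a critical point. Countably many of the neighbourhoods in Lemma \ref{lem:avoid} cover the critical points which are not stable, so the limit is almost surely stable. In the cases of Proposition \ref{prop:stable} it equals $p=\pr(X_0)$.
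\end{proof}

\end{document}
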